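# Can a nonexpansive map reduce dimension without feature collapse? A convex duality perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-aware models need a feature map that is smooth, has few outputs, and never places a distant input close to the training data. We show that these demands are compatible, with almost no loss in any of them. For any set $X$ of $n$ points in $\mathbb R^d$, there is a 1-Lipschitz map $f:\mathbb R^d\to\mathbb R^m$ that preserves the distance from *every* point of $\mathbb R^d$ to every point of $X$ up to a factor $1-\varepsilon$. The dimension is the optimal $O(\varepsilon^{-2}\log n)$ when $\varepsilon\ge(\log n)^{-O(1)}$, and is larger by a factor $O(\log\log(1/\varepsilon))$ otherwise. For every $\varepsilon$, dimension $O(\varepsilon^{-2}\log n)$ is attained with Lipschitz constant $1+\varepsilon^{0.99}$. Both results extend to infinite sets. Published embeddings of this kind are only known to be locally Hölder on part of the space. We also prove that convex hull distortion, the hypothesis behind those embeddings, cannot give our bounds.

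## 1 Introduction

Several methods for uncertainty estimation score an input by how far its features lie from those of the training set $X\subset\mathbb R^d$ [1, 2]. They ask three things of the feature map $f$. It should have few outputs. It should be smooth, which is often enforced by spectral normalisation. And it should avoid *feature collapse*, in which an input far from $X$ is mapped close to $f(X)$. A bi-Lipschitz map would meet the last two demands, but no map from $\mathbb R^d$ to $\mathbb R^m$ with $m<d$ is bi-Lipschitz [3, Theorem 1].

That obstruction concerns arbitrary pairs of inputs, whereas the score only uses pairs with one end in $X$. We can therefore still ask for
$$|f(u)-f(v)|\le|u-v|,\qquad |f(u)-f(x)|\ge(1-\varepsilon)|u-x|\qquad(u,v\in\mathbb R^d,\ x\in X).\tag{1}$$
How many outputs does this require?

Each half of (1) is understood separately. The Johnson–Lindenstrauss lemma [4] and Kirszbraun's theorem [5] give a nonexpansive map with $O(\varepsilon^{-2}\log n)$ outputs that is nearly isometric on an $n$-point set $X$, but it may collapse other inputs onto the data. A *terminal embedding* [6] preserves all distances to $X$. Narayanan and Nelson [8], improving on [7], obtained one in the same dimension, but it is defined one input at a time and need not be continuous.

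Brugiapaglia, Chiclana, Hoheisel and Iwen [10] ask whether terminal embeddings can be made globally regular. They obtain local $\frac12$-Hölder continuity almost everywhere for finite sets, and local $\frac14$-Hölder continuity near sets of positive reach. Condition (1) asks for the best possible Lipschitz regularity. A constant such as 2 would not give it, since normalising the map would halve every distance to the data.

We prove the following.

1. Condition (1) can be met with
$$O\!\left(\frac{\log n}{\varepsilon^2}\,\log\Big(2+\frac{\log(1/\varepsilon)}{\log\log n}\Big)\right)$$
outputs. For $\varepsilon\ge(\log n)^{-O(1)}$, this matches the worst-case lower bound for embedding $X$ alone [11].
2. For every $\varepsilon$, there is a terminal embedding with distortion $1\pm\varepsilon$, dimension $O(\varepsilon^{-2}\log n)$ and Lipschitz constant $1+\varepsilon^{0.99}$ on all of $\mathbb R^d$.
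3. Both statements hold for arbitrary sets, with a squared Gaussian width in place of $\log n$.
4. Neither follows from the hypothesis on the projection used in [8, 9, 10]. We identify a stronger property of Gaussian matrices that does suffice.

## 2 Theoretical Analysis

We begin with the negative result, since it explains the shape of the positive argument. This section gives the statements and the ideas that connect them. Complete proofs are in Appendix B.

Let $X\subseteq\mathbb R^d$ have at least two points. Let $K$ be the closed convex hull of its unit secants $(x-x')/|x-x'|$, let $V=\operatorname{span}K$, and let $|\cdot|_K$ be the norm on $V$ with unit ball $K$. Then $|z|\le|z|_K$, with equality when $z\in X-X$. The Gaussian width of a set is $\operatorname{gw}(S)=\mathbb E\sup_{z\in S}\langle g,z\rangle$, with $g$ standard Gaussian. We fix a number
$$w\ge\max\{2,\operatorname{gw}(K)\}.$$
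If $X$ has $n\ge3$ points, we may take $w=2\sqrt{\log n}$.

An *array* $a$ is a finite list of vectors $a_i$, viewed as the rows of a matrix. We write
$$\langle a,b\rangle=\sum_i\langle a_i,b_i\rangle,\qquad\|a\|^2=\sum_i|a_i|^2,\qquad\|a\|_K^2=\sum_i|a_i|_K^2.$$
A square matrix $G$ mixes the entries, $(Ga)_i=\sum_jG_{ij}a_j$. The projection $\Pi\in\mathbb R^{m\times d}$ acts on each entry, $(\Pi a)_i=\Pi a_i$. Its error, on vectors or arrays, is
$$q(a,b)=\langle\Pi a,\Pi b\rangle-\langle a,b\rangle,\qquad q(a)=q(a,a).$$
We call $\Pi$ *Gaussian* if its entries are independent $N(0,1/m)$. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

An **$(\varepsilon,\eta)$-extension** of $\Pi$ is a map $F:\mathbb R^d\to\mathbb R^{m+1}$ with $F(x)=(\Pi x,0)$ on $X$ and
$$|F(u)-F(v)|^2\le(1+\eta)|u-v|^2,\qquad\big||F(u)-F(x)|^2-|u-x|^2\big|\le\varepsilon|u-x|^2\tag{2}$$
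for all $u,v\in\mathbb R^d$ and $x\in X$.

### 2.1 Why convex hull distortion cannot suffice

A matrix $\Pi$ has *convex hull distortion* $\delta$ if $\big||\Pi z|-|z|\big|\le\delta|z|_K$ on $V$. This is enough to obtain the second inequality of (2) with $\varepsilon=O(\delta)$, and a Gaussian matrix typically has $\delta=O(w/\sqrt m)$ [8, 9]. Once the first inequality is also required, there is an unavoidable loss.

**Theorem 1.** *Let $N\ge8$ be an integer and $\delta=15\cdot2^{-N/2}$. There are a finite set $X$ and a matrix $\Pi$ with convex hull distortion $\delta$ such that, for $\delta^2\le\eta\le2^{-8}$, every $(\varepsilon,\eta)$-extension of $\Pi$ has*
$$\varepsilon\ge\frac{\delta}{360}\sqrt{\log_2(1/\eta)}.$$

Thus convex hull distortion of order $\varepsilon$ does not even guarantee a Lipschitz constant tending to 1. An argument for (1) that uses only this property of the projection must pay a factor $\log(1/\varepsilon)$ in the dimension.

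### 2.2 Rigidity of Gaussian projections

The matrix in Theorem 1 makes the largest permitted error at many scales simultaneously. To exclude this, we test $\Pi$ on several vectors at once. Write $\|a\|_\delta=\|a\|+\delta\|a\|_K$.

For $0<\delta\le1$, call $\Pi$ **$\delta$-rigid** if, for every $k\ge1$, every $a\in V^k$ and every symmetric $G\in\mathbb R^{k\times k}$,
$$|q(a,Ga)|\le\delta\Big(\|a\|_K+\frac kw\|a\|_\delta\Big)\|Ga\|_\delta.\tag{3}$$

**Theorem 2.** *If $\delta=Cw/\sqrt m\le1$, a Gaussian matrix is $\delta$-rigid with probability at least $9/10$.*

Two features of (3) matter. The array $Ga$ is measured as a whole, so orthogonal contributions to it add in squares. Also, the number of vectors $k$ multiplies only $\|a\|_\delta$, which can be much smaller than $\|a\|_K$.

### 2.3 Rigid projections and their extensions

On finitely many inputs, (2) is a convex feasibility problem. The Lagrange multipliers of a certificate of infeasibility define a weighted graph on the inputs. The associated quadratic form $M$ is a *Stieltjes matrix*: it is symmetric positive definite, with nonpositive entries off the diagonal.

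To refute the certificate, we write $M^{-1}=\int_0^\infty P_t^2\,dt$ with $P_t=e^{-tM/2}$. Each $P_t$ is a low-pass filter on the graph. It has nonnegative entries, so it does not increase $\|\cdot\|_K$. We must bound the error of $\Pi$ on the filtered arrays over about $\log(1/\eta)$ octaves of $t$. Convex hull distortion pays for each octave separately, while rigidity pays for many together.

**Lemma 1.** *Let $\Pi$ be $\delta$-rigid, $M$ a Stieltjes matrix, $z$ an array in $V$, and $Z=\|z\|_K$. For $t>0$ and integers $N\ge0$,*
$$\sum_{j=0}^N2^j|q(P_{2^jt}z)|\le\delta\Big(Z+\frac{8^N}{w}\big(\|P_tz\|+\delta Z\big)\Big)\Big(3\Big(\sum_{j=0}^N4^j\|P_{2^jt}z\|^2\Big)^{1/2}+2^{N+1}\delta Z\Big).$$

For the arrays that matter, $\|P_tz\|$ decays like $1/t$, so we can afford $8^N\approx wt$. Each group of octaves then raises $wt$ to the power $4/3$. For $0<\varepsilon\le\eta\le1$, the number of groups is of order
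$$J=\log_2\Big(2+\frac{\log(1/\eta)}{\log(w\eta/\varepsilon)}\Big)\ge1.$$
This leads to the central estimate.

**Lemma 2.** *Let $0<\varepsilon\le\eta\le1$, and let $\Pi$ be $\delta$-rigid with $\delta\sqrt J\le c\varepsilon$. Let $M\succeq\frac\varepsilon2I$ be a Stieltjes matrix, $z$ an array in $V$, and $v$ an array in $\mathbb R^d$. Put*
$$\mathcal R=2\langle z,v\rangle-\langle v,Mv\rangle-\langle\Pi z,M^{-1}\Pi z\rangle,\qquad\Theta=\sum_{i\ne j}|M_{ij}|\big(|v_i||v_j|-\langle v_i,v_j\rangle\big).$$
*Then*
$$\mathcal R\le C\delta\sqrt J\,\Big(\|z\|_K^2+\|v\|^2+\frac\eta\varepsilon\Theta\Big).$$

After centring each input at a suitable average of data points, Lemma 2 rules out every certificate.

**Theorem 3.** *Let $0<\varepsilon\le\eta\le1$. Every $\delta$-rigid matrix with $\delta\sqrt J\le c\varepsilon$ has an $(\varepsilon,\eta)$-extension.*

Combining this with Theorem 2 gives our main result.

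**Theorem 4.** *Let $0<\varepsilon\le\eta\le1$ and $m\ge Cw^2J/\varepsilon^2$. With probability at least $9/10$, a Gaussian matrix has an $(\varepsilon,\eta)$-extension. In particular, the following hold for every $X$.*

*(a) There is a map satisfying (1) whose number of outputs is*
$$O\!\left(\frac{w^2}{\varepsilon^2}\log\Big(2+\frac{\log(1/\varepsilon)}{\log w}\Big)\right).$$

*(b) For every $\gamma\in(0,1)$, there is a $(1+\varepsilon^{1-\gamma})$-Lipschitz map on $\mathbb R^d$, with $O(w^2\varepsilon^{-2}\log(2/\gamma))$ outputs, that preserves all distances to points of $X$ within a factor $1\pm\varepsilon$.*

## 3 Finding the Feature Map

For finite $X$, the values of an extension on a batch of inputs can be found by semidefinite programming, as for the outer extensions of [7].

> **Algorithm 1.** Given $X$ and inputs $u_1,\dots,u_\ell$, find features satisfying (2) on the batch.
>
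> 1. Draw a Gaussian matrix $\Pi$, with $m$ as in Theorem 4.
> 2. Find an array $g$ in $\mathbb R^m$ and a symmetric matrix $Y\succeq gg^\top$ such that, for all $i,j$ and $x\in X$,
> $$Y_{ii}+Y_{jj}-2Y_{ij}\le(1+\eta)|u_i-u_j|^2,$$
> $$\big|Y_{ii}-2\langle g_i,\Pi x\rangle+|\Pi x|^2-|u_i-x|^2\big|\le\varepsilon|u_i-x|^2.$$
> 3. Return $F(u_i)=\big(g_i,\sqrt{Y_{ii}-|g_i|^2}\big)$.

On the event in Theorem 4, the program is feasible for every batch. Any solution gives a correct output. Indeed, $Y-gg^\top$ is the Gram matrix of some vectors $h_i$, and the points $(g_i,h_i)$ satisfy (2). Replacing $h_i$ by $|h_i|$ keeps all distances to the data and increases no other distance.

The exact constant 1 in (1) also has a consequence for networks. Goujon [12] proves that ReLU networks whose weight matrices all have spectral norm at most one are dense, uniformly on compact sets, in the 1-Lipschitz maps between Euclidean spaces. So for every compact $\Omega\supseteq X$ and $\zeta>0$, some such network $\phi$, with the output dimension of Theorem 4(a), satisfies
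$$|\phi(u)-\phi(x)|\ge(1-\varepsilon)|u-x|-\zeta\qquad(u\in\Omega,\ x\in X).$$

## 4 Conclusion and Limitations

Dimension reduction and a unit Lipschitz bound do not force feature collapse onto the training data. All distances to the data can be kept almost intact, in essentially the dimension needed to embed the data alone.

One gap remains. When $1/\varepsilon$ is superpolynomial in $w$, our exactly nonexpansive map uses up to $O(\log\log(1/\varepsilon))$ times more than $w^2/\varepsilon^2$ outputs. We do not know whether this factor is necessary. Also, the global map comes from a compactness argument. Algorithm 1 treats one batch at a time, and its answers on separate batches need not be consistent. We give no bound on the size of the network $\phi$, and make no claim that training finds it.

## A Background: Gaussian processes and Stieltjes matrices

We use four standard Gaussian inequalities; see [13, Chapters 7–9] for (G1)–(G3). Let $S$ be a subset of the centred ball of radius $r$.

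- **(G1) Sudakov–Fernique.** If $|\phi(t)-\phi(t')|\le|\psi(t)-\psi(t')|$ for all $t,t'\in T$, then $\operatorname{gw}(\phi(T))\le\operatorname{gw}(\psi(T))$.
- **(G2) Chevet.** If $\Gamma$ has $k$ rows and independent $N(0,1)$ entries, then $\mathbb E\sup_{z\in S}|\Gamma z|\le C(\operatorname{gw}(S)+r\sqrt k)$.
- **(G3) Matrix deviation.** For Gaussian $\Pi$, with probability at least $1-2e^{-t^2}$, we have $\sup_{z\in S}\big||\Pi z|-|z|\big|\le C(\operatorname{gw}(S)+rt)/\sqrt m$.
- **(G4) Gaussian Poincaré.** The variance of $\sup_{z\in S}\langle g,z\rangle$ is at most $r^2$.

A Stieltjes matrix $M$ is a multiple of the identity minus an entrywise nonnegative matrix. Hence $e^{-tM}$ and $M^{-1}=\int_0^\infty e^{-tM}dt$ are entrywise nonnegative. For any entrywise nonnegative $B$, the triangle inequality gives
$$\|Bz\|_K\le\|B\|_{\rm op}\|z\|_K.\tag{4}$$

## B Proofs omitted from the main text

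### B.1 Proofs for Section 2.1

**Proof of Theorem 1.** Let $d=2^N$, $\beta=2^{-N/2}$ and $X=\{0,e_1,\dots,e_d\}$. Then $\|z\|_1\le\sqrt2|z|_K$.

For $0\le j\le N$, let $A_j$ average over consecutive blocks of $2^j$ coordinates, and let $A_{N+1}=0$. The matrices $D_j=A_j-A_{j+1}$ are mutually orthogonal projections with sum $I$. Their diagonal entries lie in $[2^{-j-1},2^{-j}]$. Set
$$H=\sum_{j=0}^N2^{j/2}D_j,\qquad\Pi=I-\beta H,$$
so that $0\preceq\Pi\preceq I$.

We have $|D_jz|\le2^{-j/2}\|z\|_1$. For $z\ne0$, split the sum $z^\top Hz=\sum_j2^{j/2}|D_jz|^2$ according to whether $2^{j/2}\le\|z\|_1/|z|$. This gives $z^\top Hz\le5|z|\|z\|_1$. Therefore
$$0\le|z|-|\Pi z|\le\frac{|z|^2-|\Pi z|^2}{|z|}\le\frac{2\beta z^\top Hz}{|z|}\le15\beta|z|_K,$$
and $\Pi$ has convex hull distortion $\delta$.

Let $\ell=\lfloor\log_2(1/\eta)\rfloor$, so $8\le\ell\le N$. Put $s=(\ell+1)^{-1/2}$ and $U=\sum_{j\ge N-\ell}2^{j/2}D_j$. Our test inputs $u_i$ are the rows of $u=sU$. They satisfy $|u_i|\le1$. The matrix
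$$M=H^{-1}=I-\sum_{j=1}^N\big(2^{-(j-1)/2}-2^{-j/2}\big)A_j$$
is Stieltjes with row sums $\beta$, and $Mu=sA_{N-\ell}$. The energy $\mathcal U=\langle u,Mu\rangle=s^2\operatorname{tr}U$ is at most $4d\beta2^{\ell/2}$, so $\eta\mathcal U\le d\beta/4$.

Let $F$ be an $(\varepsilon,\eta)$-extension, put $f_i=F(u_i)$, and identify $\Pi z$ with $(\Pi z,0)$. We need three estimates.

- Since $\langle f,Mf\rangle=\sum_{i<j}|M_{ij}||f_i-f_j|^2+\beta\sum_i|f_i|^2$ and $F(0)=0$, we have $\langle f,Mf\rangle\le(1+\eta)\mathcal U$.
- Polarising (2) on the triangle $0,u_i,e_j$ gives $2\langle f_i,\Pi e_j\rangle\ge2\langle u_i,e_j\rangle-6\varepsilon$. As $A_{N-\ell}$ is stochastic, $2\langle f,M\Pi u\rangle\ge2\mathcal U-6\varepsilon sd$.
- Since $\Pi^2\preceq I-\beta H$ and $s^2\operatorname{tr}(UH)\ge d/2$, we have $\langle\Pi u,M\Pi u\rangle=s^2\operatorname{tr}(U\Pi^2)\le\mathcal U-d\beta/2$.

Together they give
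$$0\le\langle f-\Pi u,M(f-\Pi u)\rangle\le6\varepsilon sd-d\beta/4.$$
Hence $\varepsilon\ge\beta\sqrt{\ell+1}/24$, which proves the theorem. ∎

### B.2 Proofs for Section 2.2

**Lemma 3.** *Let $K'$ be a symmetric convex body in a subspace $V'$ of a Euclidean space, and let $r>0$. Let $\mathcal T_k$ consist of the matrices $a^\top Ga$ with $a\in(V')^k$, $G$ symmetric, and*
$$\|a\|_{K'}\le1,\qquad\|a\|\le r/k,\qquad\|Ga\|\le1.$$
*Then $\operatorname{gw}\big(\bigcup_k\mathcal T_k\big)\le C(\operatorname{gw}(K')+r)$.*

*Proof.* Fix $k$ and put $\rho=r/k$. For an admissible pair $(a,G)$, define the $k\times k$ matrices $A=(aa^\top)^{1/2}$ and $B=GA$. Then
$$\|A\|\le\rho,\qquad\|B\|=\|Ga\|\le1,\qquad B^\top A=AB.$$
The polar decomposition gives $a=AO$ with $\|O\|_{\rm op}\le1$. Write $v=Ga=BO$ and $\Sigma=v^\top a=a^\top v$.

For a second admissible pair, marked by primes,
$$\Sigma-\Sigma'=v^\top(a-a')+(a-a')^\top v'+\big(v^\top a'-a^\top v'\big).$$
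The first two terms have norms at most $\|B^\top(a-a')\|$ and $\|B'^\top(a-a')\|$. Each of these is at most $\|B^\top a-B'^\top a'\|+\rho\|B-B'\|$. The third term equals
$$O^\top\big(B^\top(A'-A)+A(B-B')\big)O'.$$
Hence
$$\|\Sigma-\Sigma'\|\le2\|B^\top a-B'^\top a'\|+3\rho\|B-B'\|+\|A-A'\|.$$

By (G1), $\operatorname{gw}(\mathcal T_k)$ is at most $\sqrt{14}$ times the sum of the widths of the sets $\{B^\top a\}$, $\{\rho B\}$ and $\{A\}$. The last two lie in a ball of radius $\rho$ in dimension $k^2$, so their widths are at most $r$.

For the first, let $K''=\{z\in K':|z|\le\rho\}$, so that $\|a\|_{K''}\le\sqrt2$. Then
$$\langle\Gamma,B^\top a\rangle=\sum_i\langle B_i,\Gamma a_i\rangle\le\sqrt2\sup_{z\in K''}|\Gamma z|.$$
By (G2), we conclude that $\operatorname{gw}(\mathcal T_k)\le C(\operatorname{gw}(K')+r)$.

Finally, $\mathcal T_k$ lies in the ball of radius $r/k$. By (G4), the width of the union is at most $\sup_k\operatorname{gw}(\mathcal T_k)+(\sum_kr^2/k^2)^{1/2}$. ∎

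**Proof of Theorem 2.** Put $\delta_0=w/\sqrt m$. Let $\mathcal S$ consist of the matrices $a^\top Ga$, over all $k$, all $a\in V^k$ and all symmetric $G$ with
$$\|a\|_K\le1,\qquad k\|a\|_{\delta_0}\le w,\qquad\|Ga\|_{\delta_0}\le1.$$
Let $Y=\sup_{\Sigma\in\mathcal S}\langle\Pi^\top\Pi-I,\Sigma\rangle$. We have $\mathcal S=-\mathcal S$ and $q(a,Ga)=\langle\Pi^\top\Pi-I,a^\top Ga\rangle$. Rescaling $a$ and $G$ separately shows that (3) holds for every $\delta\ge\max\{Y,\delta_0\}$. By Markov's inequality, it suffices to prove $\mathbb EY\le C\delta_0$.

Let $\Pi'$ be an independent copy of $\Pi$. Apply Jensen's inequality, and then replace $(\Pi,\Pi')$ by $(\Pi+\Pi',\Pi-\Pi')/\sqrt2$, which has the same law. This gives
$$\mathbb EY\le\mathbb E\sup_{\mathcal S}\langle\Pi^\top\Pi-\Pi'^\top\Pi',\Sigma\rangle=2\,\mathbb E\sup_{\mathcal S}\langle\Pi',\Pi\Sigma\rangle=\frac2{\sqrt m}\,\mathbb E\operatorname{gw}(\Pi\mathcal S),$$
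where $\Pi\Sigma$ is the ordinary matrix product.

Fix $\Pi$ and put
$$\lambda=2+\delta_0^{-1}\sup_{z\in K}\big||\Pi z|-|z|\big|,\qquad K'=\{(z,\Pi z):z\in K\}.$$
The lifted array $\tilde a_i=(a_i,\Pi a_i)$ satisfies
$$\|\tilde a\|_{K'}=\|a\|_K,\qquad\|\tilde a\|\le\lambda\|a\|_{\delta_0},\qquad\|G\tilde a\|\le\lambda\|Ga\|_{\delta_0}.$$
Moreover, $\Pi\Sigma$ is a block of $\tilde a^\top G\tilde a$. Lemma 3 with $r=\lambda w$ therefore gives
$$\operatorname{gw}(\Pi\mathcal S)\le C\lambda\big(\operatorname{gw}(K)+\operatorname{gw}(\Pi K)+\lambda w\big).$$

By (G3), $\mathbb E\lambda^2\le C$. Given $g\in\mathbb R^m$, the vector $\Pi^\top g$ is Gaussian with covariance $|g|^2I/m$. Jensen's inequality and (G4) thus give $\mathbb E\operatorname{gw}(\Pi K)^2\le\operatorname{gw}(K)^2+1$. By Cauchy–Schwarz, $\mathbb E\operatorname{gw}(\Pi\mathcal S)\le Cw$, as required. ∎

### B.3 Proofs for Section 2.3

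Since $w\ge2$ and $\delta\le1$, the case $k=1$ of (3) gives $|q(z)|\le2\delta|z|_K(|z|+\delta|z|_K)$. In particular, $(|z|-\delta|z|_K)^2\le|\Pi z|^2+3\delta^2|z|_K^2$, so $|z|\le|\Pi z|+3\delta|z|_K$. Thus, for vectors $z\in V$ and $y\in\mathbb R^d$,
$$|q(z)|\le4\delta|z|_K^2,\tag{5}$$
$$2\langle z,y\rangle-|y|^2-|\Pi z|^2\le6\delta|z|_K|y|.\tag{6}$$

**Proof of Lemma 1.** By continuity, we may assume that all off-diagonal entries of $M$ are negative. By Perron–Frobenius, its least eigenvalue $\lambda>0$ has a unit eigenvector $\psi$ with positive entries. On states $(i,\sigma)$, with $\sigma=\pm1$, define
$$\widehat P_t\big((i,\sigma),(j,\sigma')\big)=e^{\lambda t/2}(P_t)_{ij}\frac{\psi_j}{\psi_i}\cdot\frac{1+\sigma\sigma'e^{-\lambda t/2}}2.$$
This is a product of two Markov semigroups, with stationary law $\mu(i,\sigma)=\psi_i^2/2$.

Associate to an array $z$ the function $\hat z(i,\sigma)=\sigma z_i/\psi_i$. Then $\widehat P_t\hat z=\widehat{P_tz}$. The $\mu$-expectations of $|\hat z|^2$, $|\hat z|_K^2$ and $q(\hat z)$ are $\|z\|^2$, $\|z\|_K^2$ and $q(z)$.

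Take a complete 8-ary tree of height $N$, with $k=8^N$ leaves at height zero. Draw the state of the root from $\mu$. Each child of a vertex at height $j$ receives its state independently, by running the chain for time $2^{j-1}t$ from the state of its parent. For a leaf $l$, let $a_l$ be the value of $\widehat{P_tz}$ at its state.

Given the state of its ancestor at height $j$, the mean of $a_l$ is the value of $\widehat{P_{2^jt}z}$ at that state. Two distinct leaves are independent given the state of their lowest common ancestor. So if this ancestor has height $h(l,l')=j$, then
$$\mathbb E\,q(a_l,a_{l'})=q_j:=q(P_{2^jt}z),\qquad\mathbb E\langle a_l,a_{l'}\rangle=b_j:=\|P_{2^jt}z\|^2.$$
These identities also hold for $l=l'$, with $j=0$. In particular, $\mathbb E\|a\|^2=kb_0$. By (4), $\mathbb E\|a\|_K^2\le kZ^2$.

Let $G_j$ be the symmetric stochastic matrix whose row $l$ averages over $\{l':h(l,l')=j\}$. Put $G=\sum_j\operatorname{sign}(q_j)2^jG_j$. Then
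$$\mathbb E\,q(a,Ga)=k\sum_j2^j|q_j|,\qquad\|Ga\|_K\le2^{N+1}\|a\|_K.$$

For $i<j$ we have $\mathbb E\langle G_ia,G_ja\rangle=kb_j$. Each row of $G_j$ averages over at least $8^j/2$ leaves. Two independent leaves from that set therefore have $h=i$ with probability at most $2\cdot8^{i-j}$, and always have $h\le j$. Hence
$$\frac1k\mathbb E\|Ga\|^2\le2\sum_{i<j}2^{i+j}b_j+2\sum_{i\le j}4^j8^{i-j}b_i\le6\sum_j4^jb_j.$$
Take expectations in (3), apply Cauchy–Schwarz and Minkowski's inequality, and divide by $k$. ∎

The next lemma handles the frequencies above the range where we use Lemma 1.

**Lemma 4.** *Let $H$ be a Stieltjes matrix and $\rho$ a nonnegative vector. There is an entrywise nonnegative square matrix $B$ such that $B^\top B=H^{-1}$, $BH\rho\ge0$, and each row of $BH$ has exactly one positive entry.*

*Proof.* We use induction on the size, the scalar case being immediate. Some entry of $H\rho$ is nonnegative, because either $\rho=0$ or $\rho^\top H\rho>0$. Reorder so that it is the first, and write
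$$H=\begin{pmatrix}h&-b^\top\\-b&H_0\end{pmatrix},\qquad b\ge0.$$
The Schur complement $H'=H_0-bb^\top/h$ is Stieltjes. Take $B'$ for $H'$ and the remaining entries of $\rho$, and set
$$B=\begin{pmatrix}h^{-1/2}&0\\B'b/h&B'\end{pmatrix},\qquad\text{so that}\qquad BH=\begin{pmatrix}h^{1/2}&-h^{-1/2}b^\top\\0&B'H'\end{pmatrix}.$$
Multiplication gives $BHB^\top=I$, which is equivalent to $B^\top B=H^{-1}$. The other two properties can be read from the formula for $BH$. ∎

**Proof of Lemma 2.** Put $Z=\|z\|_K$, $y=Mv$ and $\rho_i=|v_i|$. Let
$$T=\eta/\varepsilon\ge1,\qquad T'=2^{\lceil\log_2(2/\eta)\rceil}T\in[2/\varepsilon,4/\varepsilon].$$
Take $B$ from Lemma 4 for $H=M+I/T$ and $\rho$. With $\varphi(t)=1-e^{-t/T}$,
$$M^{-1}=B^\top B+\int_0^\infty\varphi(t)P_t^2\,dt.$$
For a square matrix $A$, write $\mathcal R(A)=2\langle Az,Ay\rangle-\|Ay\|^2-\|\Pi Az\|^2$. Then
$$\mathcal R=\mathcal R(B)+\int_0^\infty\varphi(t)\mathcal R(P_t)\,dt.$$
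Diagonalising $M$ also gives
$$\int_0^\infty t\|P_ty\|^2dt=\|v\|^2.\tag{7}$$

*The term $\mathcal R(B)$.* Let $\alpha=BH\rho\ge0$ and $\beta_i=|(BHv)_i|$. Each row of $BH$ has one positive entry, so the reverse triangle inequality gives $\beta\ge\alpha$. Consequently
$$|\beta-\alpha|^2\le|\beta|^2-|\alpha|^2=\langle v,Hv\rangle-\rho^\top H\rho=\Theta.$$
Since $y=Hv-v/T$, we have $|(By)_i|\le\beta_i+(B\rho)_i/T$. Also $|(Bz)_i|_K\le\sum_jB_{ij}|z_j|_K$. Using (6), $B^\top\alpha=\rho$ and $\|B\|_{\rm op}^2\le T$, we get
$$\mathcal R(B)\le6\delta Z\,\big|B^\top(\beta+B\rho/T)\big|\le6\delta Z\big(2\|v\|+\sqrt{T\Theta}\big).$$

*Times outside $[T,T']$.* By (4) and (6), $\mathcal R(P_t)\le6\delta Ze^{-\varepsilon t/4}\|P_ty\|$. By Cauchy–Schwarz and (7), these times contribute at most
$$6\delta Z\|v\|\Big(\int_0^T\frac t{T^2}\,dt+\int_{2/\varepsilon}^\infty e^{-\varepsilon t/2}\frac{dt}t\Big)^{1/2}\le6\delta Z\|v\|.$$

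*Times in $[T,T']$.* Here $\frac12\le\varphi\le1$. Since $\mathcal R(P_t)=-q(P_tz)-\|P_t(z-y)\|^2$, the contribution is at most
$$\int_T^{T'}|q(P_tz)|\,dt-\frac{\mathcal D}2,\qquad\text{where }\mathcal D=\int_T^{T'}\|P_t(z-y)\|^2dt.\tag{8}$$

Starting from $s=T$, cut $[T,T']$ into consecutive intervals $I=[s,2^{N+1}s]$. Each time, choose the largest integer $N\ge0$ with $8^N\le ws$ and $2^{N+1}s\le T'$. Every interval except possibly the last multiplies $\log(ws)$ by at least $4/3$. Since
$$\frac{\log(wT')}{\log(wT)}\le3+\frac{\log(1/\eta)}{\log(wT)},$$
there are at most $CJ$ intervals. Their right endpoints at least double, so the numbers $\theta_I=\delta\max I$ have sum at most $2\delta T'\le8$.

Fix one interval. For $t\in[s,2s]$, put
$$x(t)=t\Big(\sum_{j=0}^N4^j\|P_{2^jt}z\|^2\Big)^{1/2}.$$
A change of variables gives
$$\int_s^{2s}x(t)^2\,\frac{dt}t=E_I:=\int_It\|P_tz\|^2dt.$$
We have $8^N/w\le t$, $t\|P_tz\|\le x(t)$ and $\delta t\le\theta_I\le4$. Lemma 1 therefore gives
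$$t\sum_{j=0}^N2^j|q(P_{2^jt}z)|\le\delta\,(5Z+x(t))(3x(t)+2\theta_IZ).$$
Integrating against $dt/t$ over $[s,2s]$, we obtain
$$\int_I|q(P_tz)|\,dt\le C\delta\big(Z\sqrt{E_I}+E_I+\theta_IZ^2\big).$$

By (7), $\sum_IE_I\le2\|v\|^2+2T'\mathcal D$. Summing over the intervals with Cauchy–Schwarz yields
$$\int_T^{T'}|q(P_tz)|\,dt\le C\delta\sqrt J\,\big(Z^2+\|v\|^2+T'\mathcal D\big).$$
As $\delta\sqrt J\,T'\le4c$, the last term is absorbed by $-\mathcal D/2$ in (8) when $c$ is small. Adding the three contributions proves the lemma. ∎

**Proof of Theorem 3.** Translate so that $0\in X$, and hence $X\subseteq V$.

*Step 1: reduction to finitely many points.* Fix a finite $X_0\subseteq X$ containing $0$, and finitely many inputs $u_i$. A *configuration* is a list $F_i=(g_i,h_i)$, with $g_i\in\mathbb R^m$ and with $h_i$ in any finite-dimensional Euclidean space. Its *residuals*, for $i<j$ and $x\in X_0$, are
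$$|F_i-F_j|^2-(1+\eta)|u_i-u_j|^2,$$
$$|F_i-(\Pi x,0)|^2-(1+\varepsilon)|u_i-x|^2,\qquad(1-\varepsilon)|u_i-x|^2-|F_i-(\Pi x,0)|^2.$$
We claim that for every $\zeta\in(0,1]$, some configuration has all residuals below $\zeta$.

The claim implies the theorem. Replacing $h_i$ by $|h_i|$ increases no residual, so we may take $F_i\in\mathbb R^{m+1}$. The constraint at $x=0$ gives $|F_i|\le2|u_i|+1$. The product of these balls over all $u\in\mathbb R^d$ is compact by Tychonoff's theorem. In it, the closed conditions that a given residual is at most a given $\zeta$ have the finite intersection property. A point satisfying all of them is a map with no positive residual, and taking $u=x$ shows that $F(x)=(\Pi x,0)$.

*Step 2: duality.* The set of residual vectors is convex. Indeed, the mixture of two of them with weights $\lambda$ and $1-\lambda$ is realised by
$$\Big(\lambda g_i+(1-\lambda)g_i',\ \sqrt{\lambda(1-\lambda)}\,(g_i-g_i'),\ \sqrt\lambda\,h_i,\ \sqrt{1-\lambda}\,h_i'\Big).$$
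Suppose the claim fails. Separation gives nonnegative weights $\omega_{ij},\alpha_{ix},\beta_{ix}$ on the three kinds of residual, such that the weighted sum $\mathcal L$ is at least $\zeta$ for every configuration. Residuals of the second kind are bounded below. We may therefore increase their weights slightly, so that every $\alpha_{ix}>0$ and still $\mathcal L>0$ for every configuration.

Let $L$ be the graph Laplacian, $\langle v,Lv\rangle=\sum_{i<j}\omega_{ij}|v_i-v_j|^2$. Define
$$\kappa_{ix}=\alpha_{ix}+\beta_{ix},\qquad\kappa_i=\sum_x\kappa_{ix},\qquad D=\operatorname{diag}(\kappa_i),$$
$$c_{ix}=\alpha_{ix}-\beta_{ix}+\tfrac\varepsilon2\kappa_{ix},\qquad M=L+\operatorname{diag}\Big(\sum_xc_{ix}\Big),$$
$$\mathcal A=\langle u,Lu\rangle,\qquad\mathcal B=\sum_{i,x}\kappa_{ix}|u_i-x|^2,\qquad\mathcal E=\mathcal A+\mathcal B.$$
Appending a scalar coordinate $h_i$ to each point of a configuration adds $h^\top(M-\frac\varepsilon2D)h$ to $\mathcal L$. As $\mathcal L$ is bounded below, $M\succeq\frac\varepsilon2D$. In particular, $M$ is Stieltjes.

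Put
$$Q(u)=\langle u,Lu\rangle+\sum_{i,x}c_{ix}|u_i-x|^2,\qquad Q_\Pi(g)=\langle g,Lg\rangle+\sum_{i,x}c_{ix}|g_i-\Pi x|^2.$$
For a configuration $(g_i,0)$, discarding the nonpositive term $-\frac\varepsilon2\sum\kappa_{ix}|g_i-\Pi x|^2$ gives
$$\mathcal L\le Q_\Pi(g)-Q(u)-\eta\mathcal A-\tfrac\varepsilon2\mathcal B.\tag{9}$$
We will choose $g$ to make the right side nonpositive.

*Step 3: centring.* We construct an array $b$ in $V$ with
$$\langle b,Lb\rangle\le4\mathcal A,\quad\sum_{i,x}\kappa_{ix}|b_i-x|_K^2\le C\mathcal E,\quad\sum_i\frac{|(Lb)_i|_K^2}{\kappa_i}\le C\mathcal E,\quad|q(b,Lb)|\le C\delta\mathcal E.\tag{10}$$

For each $i$, choose a probability vector $p$ on $X_0$ that minimises $|u_i-\bar p|^2+\sum_xp_x|u_i-x|^2$, where $\bar p=\sum_xp_xx$. Set $\pi_i=\bar p$. Up to a constant, the objective is $|\bar p|^2-4\langle u_i,\bar p\rangle+\sum_xp_x|x|^2$. Adding the first-order optimality conditions for $i$ and $j$ gives $|\pi_i-\pi_j|^2\le2\langle u_i-u_j,\pi_i-\pi_j\rangle$. Hence $|\pi_i-\pi_j|\le2|u_i-u_j|$, and $\langle\pi,L\pi\rangle\le4\mathcal A$.

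Comparison with the point mass at any $x\in X_0$ gives $\sum_{x'}p_{x'}|u_i-x'|^2\le2|u_i-x|^2$. Therefore
$$|\pi_i-x|_K\le\sum_{x'}p_{x'}|x'-x|\le3|u_i-x|.\tag{11}$$
Applying (11) to $i$ and $j$, with $x$ nearest to $u_i$, gives
$$|\pi_i-\pi_j|_K\le6\operatorname{dist}(u_i,X_0)+3|u_i-u_j|.\tag{12}$$

The matrix $W=D(L+D)^{-1}D$ is symmetric and entrywise nonnegative, with row sums $\kappa_i$. For any array $a$, completing the square gives
$$\min_{a'}\Big\{\langle a',La'\rangle+\sum_i\kappa_i|a_i'-a_i|^2\Big\}=\frac12\sum_{i,j}W_{ij}|a_i-a_j|^2\le\langle a,La\rangle,\tag{13}$$
with minimiser $D^{-1}Wa$. Set $b=D^{-1}W\pi$. The first bound in (10) follows from (13) with $a=\pi$.

By Jensen's inequality, (12), and (13) with $a=u$,
$$\sum_i\kappa_i|b_i-\pi_i|_K^2\le\sum_{i,j}W_{ij}|\pi_i-\pi_j|_K^2\le72\mathcal B+36\mathcal A.\tag{14}$$
Together with (11) and the identity $Lb=D(\pi-b)$, this gives the second and third bounds.

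Finally, apply the equality in (13) to $\Pi\pi$ and to $\pi$, and subtract:
$$q(b,Lb)+\sum_i\kappa_i\,q(b_i-\pi_i)=\frac12\sum_{i,j}W_{ij}\,q(\pi_i-\pi_j).$$
The fourth bound now follows from (5) and (14).

*Step 4: the contradiction.* Define
$$v=u-b,\qquad z_i=-(Lb)_i-\sum_xc_{ix}(b_i-x)\in V,\qquad g=\Pi(b+M^{-1}z).$$
Expanding the two quadratic functions about $b$ and $\Pi b$ gives
$$Q(u)=Q(b)-2\langle z,v\rangle+\langle v,Mv\rangle,\qquad Q_\Pi(g)=Q_\Pi(\Pi b)-\langle\Pi z,M^{-1}\Pi z\rangle.$$
With $\mathcal R$ as in Lemma 2, it follows that
$$Q_\Pi(g)-Q(u)=q(b,Lb)+\sum_{i,x}c_{ix}\,q(b_i-x)+\mathcal R\le C\delta\mathcal E+\mathcal R.$$
Here we used (5), (10) and $|c_{ix}|\le2\kappa_{ix}$.

Apply Lemma 2 to the matrix $D^{-1/2}MD^{-1/2}\succeq\frac\varepsilon2I$ and the arrays $D^{-1/2}z$ and $D^{1/2}v$. This rescaling changes neither $\mathcal R$ nor $\Theta$. By (10) and Cauchy–Schwarz,
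$$\|D^{-1/2}z\|_K^2\le C\mathcal E,\qquad\|D^{1/2}v\|^2\le2\mathcal B+2\sum_{i,x}\kappa_{ix}|b_i-x|^2\le C\mathcal E.$$
Moreover,
$$\Theta=\sum_{i<j}\omega_{ij}\Big(|v_i-v_j|^2-(|v_i|-|v_j|)^2\Big)\le\langle v,Lv\rangle\le9\mathcal A.$$
Since $\eta\ge\varepsilon$, we conclude that
$$Q_\Pi(g)-Q(u)\le C\delta\sqrt J\Big(\mathcal B+\frac\eta\varepsilon\mathcal A\Big)\le Cc\,(\varepsilon\mathcal B+\eta\mathcal A).$$
For small enough $c$, (9) gives $\mathcal L\le0$. This contradiction proves the claim. ∎

**Proof of Theorem 4.** The hypothesis on $m$ ensures that the $\delta$ of Theorem 2 satisfies $\delta\sqrt J\le c\varepsilon$, so Theorem 3 applies.

For (a), take $\eta=\varepsilon$ and $f=F/\sqrt{1+\varepsilon}$, and note that $\sqrt{(1-\varepsilon)/(1+\varepsilon)}\ge1-\varepsilon$.

For (b), take $\eta=\varepsilon^{1-\gamma}$, for which $J\le\log_2(2+1/\gamma)$. ∎

## C Related Work

Elkin, Filtser and Neiman [6] introduced terminal embeddings and obtained constant distortion. Distortion $1+\varepsilon$ was reached in dimension $O(\varepsilon^{-4}\log n)$ in [7], in dimension $O(\varepsilon^{-2}\log n)$ in [8], and for arbitrary sets in [9]. From this line of work we take the plan of extending a linear projection using one extra coordinate. The minimax argument of [7, 8] places a single input, whereas ours places all inputs jointly.

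The closest result on regularity is [10]. Theorem 4(b) uses the same order of dimension, needs no assumption on reach, and replaces local Hölder continuity by a global Lipschitz constant tending to one. Other work treats fast evaluation [17] and time series [18]. Terminal embeddings that are required to be 1-Lipschitz also appear in [19], as a tool for embedding unions of metric spaces.

The use of duality and reversible Markov chains for Lipschitz extension is due to Ball [14], and the resolvent averaging in Step 3 follows that approach. Our problem also has lower bounds on distances, which make the coefficients $c_{ix}$ signed. The proof of Lemma 1 uses Doob's transform and a branching version of Rota's representation of a reversible chain by a martingale [15]. The centres $\pi_i$ are proximal points in the sense of Moreau, and Lemma 4 is Cholesky elimination with a particular pivot rule. The decoupling step in Theorem 2 is standard for Gaussian chaos; see [16].
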